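# ON CALMNESS CRITERIA USING LOW-DIMENSIONAL FACES OF THE NORMAL CONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henrion, Jourani, and Outrata showed that, in the coderivative criterion for $M(y)=S(y)\cap C$, the normal cone to a regular and semismooth set $C$ may be replaced by its boundary if one asks only for calmness. We ask how much further this cone can be reduced. Let $C$ be Clarke regular, and let the graph of $S:\mathbb R^p\rightrightarrows\mathbb R^k$ be closed and of zero $(p+d+1)$-dimensional Hausdorff measure. If the graph is semismooth, it suffices to test the lineality space and the faces of dimension at most $d$. If $C$ is semismooth too, the same faces bound the calmness modulus. For convex $C$ with interior points, they form the smallest test set for every $d<k$ if and only if all faces of the normal cone are exposed. Without semismoothness of the graph, one more dimension suffices and, for $d\le k-2$, is needed in general. The test is then equivalent to the criterion for the Aubin property. We apply the results to constraint systems, sharp minima, and equilibrium problems.

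**Key words.** calmness, limiting normal cone, faces of convex cones, semismoothness, constraint qualifications, sharp minima

**AMS subject classifications.** 90C31, 49J52, 49J53, 52A20

## 1. Introduction

Calmness is the Lipschitz property behind local error bounds, exact penalties, and much of the calculus of normal cones. A multifunction $M$ is *calm* at $(\bar y,\bar x)\in\operatorname{Gph}M$ if, for some $L>0$,

$$\operatorname{dist}(x,M(\bar y))\le L\|y-\bar y\|\qquad\text{for all }(y,x)\in\operatorname{Gph}M\text{ near }(\bar y,\bar x).$$

The infimum of such $L$ is the *calmness modulus* $\operatorname{clm}M(\bar y,\bar x)$. The stronger *Aubin property* requires the same estimate with $\bar y$ replaced by any nearby parameter.

We consider $M(y)=S(y)\cap C$, where $S:\mathbb R^p\rightrightarrows\mathbb R^k$ has closed graph and $C\subseteq\mathbb R^k$ is closed. Given a cone $\Sigma\subseteq N_C(\bar x)$, we say that $S$ *passes the test on* $\Sigma$ if

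$$(y^*,x^*)\in N_{\operatorname{Gph}S}(\bar y,\bar x),\quad -x^*\in\Sigma\quad\Longrightarrow\quad (y^*,x^*)=0. \tag{1.1}$$

By Mordukhovich's criterion and the intersection rule [17, Theorems 9.40 and 6.42], the test on $N_C(\bar x)$ gives the Aubin property of $M$. Extending [10], Henrion, Jourani, and Outrata proved that the test on the boundary $\operatorname{bd}N_C(\bar x)$ gives calmness when $C$ is regular and semismooth [9, Theorem 3.2].

The boundary of a convex cone with interior points is the union of its proper faces. So one may ask whether the reduction can be continued to smaller faces, and where it has to stop. The answer depends on the dimension of $S$. For an integer $d\ge0$, consider the assumption

$$\mathcal H^{p+d+1}(\operatorname{Gph}S\cap\mathcal U)=0\quad\text{for some neighborhood }\mathcal U\text{ of }(\bar y,\bar x), \tag{H$_d$}$$

where $\mathcal H$ denotes Hausdorff measure. For instance, $m\le k$ Lipschitz equations $g(x)=y$ satisfy it with $d=k-m$. Let $\operatorname{sk}_dK$ be the union of the lineality space of a convex cone $K$ and its faces of dimension at most $d$. For regular $C$ and under (H$_d$), we prove the following.

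- If $\operatorname{Gph}S$ is semismooth, the test on $\operatorname{sk}_dN_C(\bar x)$ implies calmness. If $C$ is semismooth too, it comes with a bound for the modulus (Theorem 3.4).
- If $C$ is convex with interior points and $d<k$, no ray of an exposed face of dimension at most $d$ can be left out. In contrast, a ray through the relative interior of a nonexposed face of dimension $d$ can be left out (Theorem 3.7).
- The test on $\operatorname{sk}_{d+1}N_C(\bar x)$ is equivalent to the test on the whole cone, without any semismoothness (Theorem 3.8).

For $d=k-1$, the set $\operatorname{sk}_dN_C(\bar x)$ is the boundary used in [9], unless $N_C(\bar x)=\mathbb R^k$. For $d\le k-2$, with the same exception, the third statement shows that the boundary test is merely the criterion for the Aubin property. To gain anything in higher codimension, one has to descend to smaller faces. For $C=\mathbb R^k_+$ at the origin, these consist of the normals with at most $d$ nonzero entries. For the semidefinite cone, they consist of the normals whose rank $r$ satisfies $r(r+1)/2\le d$.

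The principal later refinement of the boundary test is Gfrerer's directional condition [6], [7]. Our test implies that condition, so it does not certify calmness in cases where the latter fails. What we add is that few of the normals need to be examined, in the directional condition as well (Remark 3.5), and that their set is optimal. For a single inequality, estimates of error bound moduli and of their stability through the boundary of the subdifferential, or parts of it, are given in [12], [13].

When the normal cone to the graph is a linear subspace, descending to a small face is the classical argument of Dubins [5]; see also [2], and [1], [16] for the semidefinite cone. One moves along a line in the subspace until a smaller face is reached. A limiting normal cone need not contain a line through a given normal, and Proposition 3.1 provides a substitute. Its proof adapts Clarke's description of the generalized gradient of a distance function by perpendiculars [3, section 2.5]. The linear map used in our modulus estimate follows an idea of [4].

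Section 2 collects the tools. Section 3 contains the criteria and the proof of their optimality, and section 4 contains the applications.

## 2. Notation and basic concepts

All norms are Euclidean, and $\mathbb B$ and $\mathbb S$ denote the unit ball and sphere. We write $N_A$ and $\partial f$ for the limiting normal cone and subdifferential, $T_A$ for the contingent cone, and $\delta_A$ for the indicator function. If $A$ is (Clarke) regular at $\bar z$, then $T_A(\bar z)$ and $N_A(\bar z)$ are convex cones polar to each other.

For a unit vector $w$, the *directional normal cone* $N_A(\bar z;w)$ of [7] consists of the limits of vectors $v_n\in N_A(z_n)$, where $z_n\in A\setminus\{\bar z\}$, $z_n\to\bar z$, and $(z_n-\bar z)/\|z_n-\bar z\|\to w$. It is a closed, possibly empty, cone contained in $N_A(\bar z)$.

**Definition 2.1** (see [8], [9], [10]). A closed set $A$ is *semismooth* at $\bar z\in A$ if $N_A(\bar z;w)\subseteq w^\perp$ for all unit vectors $w$.

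Equivalently, $\langle v_n,z_n-\bar z\rangle=o(\|z_n-\bar z\|)$ whenever $z_n\to\bar z$ in $A$ and the normals $v_n\in N_A(z_n)$ are bounded. Convex sets, $C^1$ manifolds, finite unions of such sets, and closed subanalytic sets [11] are semismooth. Semismoothness of a locally Lipschitz function $f$ is understood as in [14]. It implies that $f(x)-f(\bar x)-\langle\xi,x-\bar x\rangle=o(\|x-\bar x\|)$, uniformly in the Clarke subgradients $\xi$ of $f$ at $x$.

**Definition 2.2.** Let $K$ be a closed convex cone and $j\ge0$. The *$j$-skeleton* $\operatorname{sk}_jK$ is the union of $K\cap-K$ and all faces of $K$ of dimension at most $j$.

Each point of $K$ lies in the relative interior of exactly one face. A face is *exposed* if it equals $K\cap h^\perp$ for some $h$ in the polar cone. If $E$ is a face of $K$, then $\operatorname{sk}_jE\subseteq\operatorname{sk}_jK$.

We use three known facts.

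**(F1)** [3, Theorem 2.5.1 and Proposition 2.3.2]. Let a Lipschitz function $\varphi$ on a Euclidean space attain its minimum at $0$, and let a null set be given. Then $0$ is a convex combination of limits of gradients $\nabla\varphi(q_n)$, taken at points $q_n\to0$ outside that null set.

**(F2)** [17, Theorems 6.42 and 8.15]. Let $z$ locally minimize a Lipschitz function $\varphi$ on the intersection of closed sets $A_1$ and $A_2$. Then either $N_{A_1}(z)\cap-N_{A_2}(z)\ne\{0\}$ or $0\in\partial\varphi(z)+N_{A_1}(z)+N_{A_2}(z)$.

**(F3)** (Parrott [15]). Let $h\ne0$, $\|b\|\le\rho\|h\|$, $\|\xi\|\le\rho\|u\|$, and $\langle u,b\rangle=\langle\xi,h\rangle$. Then some matrix $B$ with $\|B\|\le\rho$ satisfies $Bh=b$ and $B^Tu=\xi$. (For $u\ne0$, this is the completion of a matrix with one prescribed row and one prescribed column. For $u=0$, take $B=bh^T/\|h\|^2$.)

The following routine lemma connects constraint systems with our assumptions.

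**Lemma 2.3.** *Let $g:\mathbb R^l\to\mathbb R^m$ be locally Lipschitz, let $A\subseteq\mathbb R^l$ and $D\subseteq\mathbb R^m$ be closed, and put $G=\{(u,x)\mid x\in A,\ g(x)+u\in D\}$. Then $G$ is locally bi-Lipschitz equivalent to $D\times A$, and*

$$N_G(u,x)=\{(u^*,x^*)\mid u^*\in N_D(g(x)+u),\ x^*\in\partial(\langle u^*,g\rangle+\delta_A)(x)\}. \tag{2.1}$$

*If $A$, $D$, and the components of $g$ are semismooth at the points corresponding to $(\bar u,\bar x)\in G$, then $G$ is semismooth at $(\bar u,\bar x)$.*

*Proof.* The equivalence is $(z,x)\mapsto(z-g(x),x)$. Hence $(u^*,x^*)$ is a Fréchet normal at the image of $(z,x)$ if and only if, for $(z',x')\in D\times A$,

$$\langle u^*,z'-z\rangle+\langle x^*,x'-x\rangle-\langle u^*,g(x')-g(x)\rangle\le o(\|z'-z\|+\|x'-x\|).$$

The variables separate, which proves (2.1) for Fréchet normals and subgradients. Both inclusions pass to the limit, because $\partial(\langle u^*,g\rangle+\delta_A)(x)$ is Lipschitz in $u^*$, locally uniformly in $x$, by the sum rule.

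Now let $(u_n^*,x_n^*)\in N_G(u_n,x_n)$ be bounded, with $(u_n,x_n)\to(\bar u,\bar x)$. Put $z_n=g(x_n)+u_n$ and $\bar z=g(\bar x)+\bar u$. By (2.1) and the sum rule, $x_n^*=\sum_iu_{n,i}^*\xi_{n,i}+a_n^*$, with Clarke subgradients $\xi_{n,i}$ of $g_i$ at $x_n$ and bounded $a_n^*\in N_A(x_n)$. Thus

$$\langle u_n^*,u_n-\bar u\rangle+\langle x_n^*,x_n-\bar x\rangle=\langle u_n^*,z_n-\bar z\rangle+\langle a_n^*,x_n-\bar x\rangle+o(\|x_n-\bar x\|).$$

The right-hand side is $o(\|(u_n-\bar u,x_n-\bar x)\|)$ by the semismoothness of $D$ and $A$. $\square$

## 3. Calmness and the skeleton of the normal cone

We first show that a normal to a set of small dimension is surrounded by other normals within every sufficiently large affine subspace through it.

**Proposition 3.1.** *Let $G$ be a closed subset of a Euclidean space, with $\mathcal H^{s+1}(G\cap\mathcal U)=0$ for an open neighborhood $\mathcal U$ of $\bar z\in G$. Let $N$ be $N_G(\bar z)$ or one of the cones $N_G(\bar z;w)$. If $V$ is a linear subspace with $\dim V\ge s+1$, then*

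$$0\in\operatorname{conv}\{e\in V\cap\mathbb S\mid v+re\in N\}\qquad\forall v\in N,\ \forall r>0. \tag{3.1}$$

*Proof.* By Carathéodory's theorem, (3.1) can be expressed with $\dim V+1$ unit vectors and weights. By compactness, it therefore passes to limits of normals $v_n\in N_G(z_n)$, including directional limits. Limiting normals are limits of proximal normals. So it suffices to prove (3.1) when $N=N_G(z_0)$, $z_0\in G\cap\mathcal U$, and $v$ is a proximal normal at $z_0$. We may take $z_0=0$.

For large $\lambda$, the function $\psi(z)=\lambda\|z\|^2-\langle v,z\rangle$ satisfies $\psi(z)\ge\|z\|^2$ on $G$. Let $\pi$ be the orthogonal projection onto $V$, and put

$$\varphi(q)=\min_{z\in G}\{\psi(z)+r\|q-\pi z\|\}\qquad(q\in V).$$

The function $\varphi$ is Lipschitz, and $0\le\varphi(q)\le r\|q\|$. In particular, it attains its minimum at $0$. Any minimizer $z_q$ in its definition satisfies $\|z_q\|^2\le r\|q\|$, so $z_q\in\mathcal U$ for small $q$.

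The set $\pi(G\cap\mathcal U)$ is Lebesgue null in $V$. Let $q$ be a small point of differentiability of $\varphi$ outside this set. Then $q\ne\pi z_q$, and we put $e_q=(q-\pi z_q)/\|q-\pi z_q\|$. The function $\psi(z_q)+r\|\cdot-\pi z_q\|$ majorizes $\varphi$ and agrees with it at $q$. Hence $\nabla\varphi(q)=re_q$. Moreover, $z_q$ minimizes on $G$ a function that is smooth near $z_q$, and so

$$v+re_q-2\lambda z_q\in N_G(z_q).$$

Consequently, each limit $e$ of the vectors $e_q$ as $q\to0$ satisfies $v+re\in N_G(0)$. By (F1), the origin is a convex combination of such limits. $\square$

In particular, (3.1) provides a unit vector $e\in V$ with $\langle v,e\rangle\ge0$, and hence with

$$v+re\in N,\qquad\|v+re\|>\|v\|. \tag{3.2}$$

The next result applies this to faces. Its second part shows how semismoothness saves one dimension.

**Proposition 3.2.** *Let $G$, $\bar z$, and $s$ be as in Proposition 3.1, and let $Q$ be a closed convex cone.*

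(i) *If $N_G(\bar z)$ contains a nonzero element of $Q$, then it contains a nonzero element of $\operatorname{sk}_{s+1}Q$.*

(ii) *Let $G$ be semismooth at $\bar z$, and let $Q\subseteq w^\perp$ for a unit vector $w$. If $N_G(\bar z;w)$ contains a nonzero element of $Q$, then it contains a nonzero element of $\operatorname{sk}_sQ$.*

*Proof.* Let $N$ be the normal cone in question, and let $Q_0=Q\cap-Q$. We may assume that $N\cap Q_0=\{0\}$. Choose a vector $a$ such that $\langle a,\cdot\rangle$ vanishes on $Q_0$ and is positive on $Q\setminus Q_0$. The set

$$Z=\{v\in N\cap Q\mid\langle a,v\rangle=1\}$$

is nonempty and closed. It is also bounded, since normalizing an unbounded sequence would produce a unit vector in $N\cap Q_0$.

Let $v\in Z$ have maximal norm, and let $F$ be the face of $Q$ with $v\in\operatorname{ri}F$. The space $V_0=\operatorname{span}F\cap a^\perp$ has dimension $\dim F-1$. Fix $r>0$ with $v+r(V_0\cap\mathbb B)\subseteq F$. By maximality, no unit vector $e\in V_0$ satisfies (3.2).

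In case (i), Proposition 3.1 therefore forces $\dim V_0\le s$, that is, $\dim F\le s+1$.

In case (ii), suppose that $\dim F\ge s+1$. Then $V=V_0\oplus\mathbb Rw$ has dimension at least $s+1$, so some unit vector $e\in V$ satisfies (3.2). By semismoothness, $v$ and $v+re$ are both orthogonal to $w$. Thus $e\in V\cap w^\perp=V_0$, which is a contradiction. $\square$

For the rest of this section, let $M(y)=S(y)\cap C$, $G=\operatorname{Gph}S$, and $\bar z=(\bar y,\bar x)\in\operatorname{Gph}M$. The following lemma is the variational argument of [9], with the direction recorded as in [6].

**Lemma 3.3.** *Suppose that either $\rho=0$ and $M$ is not calm at $\bar z$, or $\rho>0$ and $\operatorname{clm}M(\bar z)>1/\rho$. Then there are unit vectors $w=(\eta,h)$ and $(y^*,x^*)\in N_G(\bar z;w)$, and a vector $c^*\in N_C(\bar x;h/\|h\|)$, such that*

$$0\ne h\in T_C(\bar x),\qquad\|\eta\|\le\rho\|h\|,\qquad\|x^*+c^*\|\le\rho\|y^*\|.$$

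*Proof.* There are positive numbers $\rho_n\to\rho$ and points $(y_n,x_n)\to\bar z$ in $\operatorname{Gph}M$ with $\|y_n-\bar y\|<\rho_n\operatorname{dist}(x_n,M(\bar y))$. Let $\tilde z_n=(\tilde y_n,\tilde x_n)$ minimize $\|y-\bar y\|+\rho_n\|x-x_n\|$ on $\operatorname{Gph}M$. Then

$$\|\tilde y_n-\bar y\|+\rho_n\|\tilde x_n-x_n\|<\rho_n\operatorname{dist}(x_n,M(\bar y))\le\rho_n\|x_n-\bar x\|.$$

It follows that $\tilde z_n\to\bar z$ and $\tilde x_n\notin M(\bar y)$, whence $\tilde y_n\ne\bar y$. It also follows that $\|\tilde y_n-\bar y\|<\rho_n\|\tilde x_n-\bar x\|$.

Apply (F2) to $G$ and $\mathbb R^p\times C$. In either alternative, normalization yields a unit vector $(y_n^*,x_n^*)\in N_G(\tilde z_n)$ and some $c_n^*\in N_C(\tilde x_n)$ with $\|x_n^*+c_n^*\|\le\rho_n\|y_n^*\|$. Now pass to a subsequence along which these vectors and $(\tilde z_n-\bar z)/\|\tilde z_n-\bar z\|$ converge. $\square$

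We can now prove the main criterion.

**Theorem 3.4.** *Assume* (H$_d$). *Let $G$ be semismooth at $\bar z$, and let $C$ be regular at $\bar x$. If $S$ passes the test on $\operatorname{sk}_dN_C(\bar x)$, then $M$ is calm at $\bar z$. If, in addition, $C$ is semismooth at $\bar x$, then*

$$\operatorname{clm}M(\bar z)\le\kappa:=\sup\{\|y^*\|\mid(y^*,x^*)\in N_G(\bar z),\ \operatorname{dist}(-x^*,\operatorname{sk}_dN_C(\bar x))\le1\}. \tag{3.3}$$

*Proof.* We treat both assertions together. If the first fails, put $\rho=0$. If the second fails, choose $\rho>0$ with $\kappa<1/\rho<\operatorname{clm}M(\bar z)$. Take the vectors provided by Lemma 3.3, and put $\xi=x^*+c^*$.

The semismoothness of $G$ gives $\langle y^*,\eta\rangle+\langle x^*,h\rangle=0$. We also have $\langle c^*,h\rangle=0$. For $\rho=0$, this holds because $\eta=0$ and $c^*=-x^*$. For $\rho>0$, it holds by the semismoothness of $C$. Thus $\langle y^*,-\eta\rangle=\langle\xi,h\rangle$, and (F3) provides a matrix $B$ with

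$$\|B\|\le\rho,\qquad Bh=-\eta,\qquad B^Ty^*=\xi.$$

By regularity, $E=N_C(\bar x)\cap h^\perp$ is a face of $N_C(\bar x)$. Consider the closed convex cone

$$Q=\{(u,B^Tu-c)\mid u\in\mathbb R^p,\ c\in E\}.$$

It contains $(y^*,x^*)$, and it lies in $w^\perp$ because $Bh=-\eta$ and $E\subseteq h^\perp$. It is the image of $\mathbb R^p\times E$ under a linear isomorphism, so $\operatorname{sk}_{p+d}Q$ is the image of $\mathbb R^p\times\operatorname{sk}_dE$. Proposition 3.2(ii), with $s=p+d$, now gives

$$0\ne(u,B^Tu-c)\in N_G(\bar z;w),\qquad c\in\operatorname{sk}_dN_C(\bar x).$$

If $\rho=0$ or $u=0$, then $B^Tu=0$, which contradicts the test. Otherwise, $\operatorname{dist}(c-B^Tu,\operatorname{sk}_dN_C(\bar x))\le\rho\|u\|$. Dividing the normal by $\rho\|u\|$ yields $\kappa\ge1/\rho$, again a contradiction. $\square$

If the skeleton is closed, a normalization argument shows that the test implies $\kappa<\infty$. This covers polyhedral, second-order, and semidefinite cones.

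**Remark 3.5.** The proof of calmness uses (1.1) only for normals in $N_G(\bar z;(0,h))$, where $h\in T_C(\bar x)\cap\mathbb S$. In the present setting, Gfrerer's condition requires that no such normal $(y^*,x^*)\ne0$ have $-x^*\in N_C(\bar x;h)$. For convex $C$, one has $N_C(\bar x;h)=N_C(\bar x)\cap h^\perp$. Hence, for convex $C$ and a semismooth graph satisfying (H$_d$), Proposition 3.2(ii) shows that this condition is equivalent to its restriction to $\operatorname{sk}_dN_C(\bar x)$.

In the next example the boundary test fails, the Aubin property fails, and the reference point is not isolated.

**Example 3.6.** Let $C=\mathbb R^3_+$, $\bar z=0$, and $S(y)=\{x\mid x+y\in D\}$, where $D$ is the union of the arcs

$$\gamma_\pm(t)=(t,\ t,\ t^2\pm t),\qquad|t|\le1/2.$$

The graph is semismooth, and (H$_1$) holds. Its normals at $0$ are the pairs $(v,v)$ with $v$ orthogonal to $(1,1,1)$ or to $(1,1,-1)$. No coordinate axis is orthogonal to either vector. So Theorem 3.4 applies, and (3.3) gives $\operatorname{clm}M(0)\le\sqrt3$.

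The boundary test fails at $v=(1,0,1)$, and $M(0)$ contains an arc of $\gamma_+$. To see that the Aubin property fails, put $y^t=(0,t,t^2-t)$ for small $t>0$. Then $(t,0,0)\in M(y^t)$. On the other hand, every point of $M(y^t+(0,t^2,t^2))$ comes from $\gamma_+$ and has third coordinate at least $t$.

We turn to optimality. Fix $C$ and $\bar x$. A cone $\Sigma$ with $0\in\Sigma\subseteq N_C(\bar x)$ is a *test set in dimension $d$* if the test on $\Sigma$ implies calmness of $M$ at $\bar z$ for every $p$ and every $S$ whose graph is closed, is semismooth at $\bar z$, and satisfies (H$_d$).

**Theorem 3.7.** *Let $C$ be a closed convex set with nonempty interior, let $\bar x\in C$, and let $0\le d\le k-1$.*

(i) *Every test set in dimension $d$ contains all exposed faces of $N_C(\bar x)$ of dimension at most $d$.*

(ii) *If $F$ is a nonexposed face of dimension $d$ and $x^*\in\operatorname{ri}F$, then $N_C(\bar x)\setminus\{tx^*\mid t>0\}$ is a test set in dimension $d$.*

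*Consequently, $\operatorname{sk}_dN_C(\bar x)$ is the smallest test set in dimension $d$ for every $d\le k-1$ if and only if all faces of $N_C(\bar x)$ are exposed.*

*Proof.* Take $\bar x=0$ and put $K=N_C(0)$. This cone is pointed.

(i) Let $F$ be an exposed face with $\dim F\le d$, and let $0\ne x^*\in F$. We can write $F=K\cap h^\perp$ with $0\ne h\in T_C(0)$. (If $F=K$, choose $h\perp K$.) The orthogonal complement of $F\cup\{h\}$ has dimension at least $k-d-1$. Choose orthonormal vectors $a_2,\dots,a_{k-d}$ in it, and put

$$g(x)=\big(\|x\|^2-\langle x^*,x\rangle,\ \langle a_2,x\rangle,\dots,\langle a_{k-d},x\rangle\big),\qquad S(y)=g^{-1}(y).$$

Here $p=k-d$, and the graph is a smooth manifold of dimension $p+d$. Its normals at $0$ are the pairs $(y^*,-c)$ with

$$c=-y_1^*x^*+\textstyle\sum_{i\ge2}y_i^*a_i\in h^\perp.$$

If $c\in K$, then $c\in F$, so $y_i^*=0$ for $i\ge2$. By pointedness, $c$ is then a nonnegative multiple of $x^*$. Hence $S$ passes the test on every subcone of $K$ that does not contain $x^*$.

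However, $g_1(x)\ge\|x\|^2$ on $C$, so $M(0)=\{0\}$. Choose $x_n\in C$ and $t_n\downarrow0$ with $x_n/t_n\to h$. Then $x_n\in M(g(x_n))$ and $g(x_n)=o(t_n)$. Thus $M$ is not calm, and every test set contains $x^*$.

(ii) Suppose that $S$ is as in the definition of a test set and passes the indicated test, but that $M$ is not calm. By Lemma 3.3 with $\rho=0$, there is a unit vector $h\in T_C(0)$ such that $N=N_G(\bar z;(0,h))$ contains a pair $(y^*,-x^*)$. The set of these $y^*$ is compact, because the test excludes normals $(u,0)$ with $u\ne0$. Choose $y^*$ of maximal norm.

By semismoothness, $x^*\perp h$, so $F$ lies in the exposed face $E=K\cap h^\perp$. Since $F$ is not exposed, there is some $c\in E\setminus F$. As $F=K\cap\operatorname{span}F$, we have $c\notin\operatorname{span}F$. Put

$$W=\operatorname{span}F\cap(x^*)^\perp,\qquad V=\mathbb R^p\times(W\oplus\mathbb Rc\oplus\mathbb Rh).$$

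Then $\dim V=p+d+1$. For $r>0$, Proposition 3.1 gives unit vectors $e_i\in V$ and weights $\alpha_i>0$ with

$$\textstyle\sum_i\alpha_ie_i=0,\qquad(y^*,-x^*)+re_i\in N.$$

Since $N\subseteq(0,h)^\perp$, we can write $e_i=(u_i,-w_i-t_ic)$ with $w_i\in W$. The $w_i$ are bounded independently of $r$, so $x^*+rw_i\in F$ if $r$ is small.

If $t_i\ge0$, then $x^*+rw_i+rt_ic$ is a nonzero element of $K$. By the test, it is a multiple of $x^*$, which forces $t_i=0$ and $w_i=0$. Thus all $t_i\le0$. From $\sum_i\alpha_it_i=0$ we obtain $t_i=0$, and hence $w_i=0$, for every $i$. So the $u_i$ are unit vectors with $\sum_i\alpha_iu_i=0$. One of them satisfies $\|y^*+ru_i\|>\|y^*\|$, which contradicts the choice of $y^*$.

The final assertion follows from (i), (ii), and Theorem 3.4, because a nonexposed face of $K$ has dimension between $1$ and $k-1$. $\square$

The theorem of [9] makes no semismoothness assumption on $S$. The next result describes what remains true in that generality.

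**Theorem 3.8.** *Assume* (H$_d$). *Each of the following conditions implies that $S$ passes the test on $N_C(\bar x)$, and hence that $M$ has the Aubin property around $\bar z$.*

(i) *$N_C(\bar x)$ is convex, and $S$ passes the test on $\operatorname{sk}_{d+1}N_C(\bar x)$.*

(ii) *$d\le k-2$, the cone $N_C(\bar x)$ lies in a closed half-space, and $S$ passes the test on $\operatorname{bd}N_C(\bar x)$.*

*Proof.* For (i), apply Proposition 3.2(i) with $s=p+d$ and $Q=\mathbb R^p\times(-N_C(\bar x))$.

For (ii), choose $a\ne0$ with $\langle a,\cdot\rangle\le0$ on $N_C(\bar x)$. Then $N_C(\bar x)\cap a^\perp\subseteq\operatorname{bd}N_C(\bar x)$. If the test on $N_C(\bar x)$ fails, the boundary test shows that

$$Z=\{(y^*,x^*)\in N_G(\bar z)\mid-x^*\in N_C(\bar x),\ \langle a,x^*\rangle=1\}$$

is nonempty and compact. It also shows that $-x^*\in\operatorname{int}N_C(\bar x)$ throughout $Z$. The space $V=\mathbb R^p\times a^\perp$ has dimension at least $p+d+1$. Applying (3.2), with small $r$, to an element of $Z$ of maximal norm gives a longer element of $Z$. This is a contradiction. $\square$

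The half-space assumption in (ii) holds for every regular $C$ in which $\bar x$ is not isolated. The following example shows that, without semismoothness of the graph, $d+1$ cannot be lowered to $d$ even if only calmness is required.

**Example 3.9.** Let $0\le d\le k-2$, $m=k-d$, and $C=\mathbb R^k_+$. Define $P:\mathbb R^k\to\mathbb R^m$ by

$$Px=(x_1+\dots+x_{d+1},\ x_{d+2}-x_{d+1},\ \dots,\ x_k-x_{d+1}).$$

Let $D$ consist of $0$ and the points $(-n^{-2},0,\dots,0,n^{-1})$, $n\ge1$. Put $S(y)=\{x\mid Px+y\in D\}$ and $\bar z=0$. The graph is a closed countable union of affine spaces of dimension $m+d$, so (H$_d$) holds.

Its normals at $0$ have the form $(y^*,P^Ty^*)$. The first $d$ entries of $P^Ty^*$ equal $y_1^*$, and the other entries sum to $y_1^*$. Since $P^T$ is injective, $P^Ty^*\ge0$ and $y^*\ne0$ imply that at least $d+1$ entries are positive. Hence $S$ passes the test on $\operatorname{sk}_dN_C(0)$.

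Nevertheless, $M(0)=\{0\}$, while $(0,\dots,0,n^{-1})\in M((-n^{-2},0,\dots,0))$. So $M$ is not calm.

## 4. Applications

### 4.1. Constraint systems and nonsmooth calculus

Let $g:\mathbb R^k\times\mathbb R^p\to\mathbb R^m$ be locally Lipschitz, and let $C$ and $D$ be closed. Consider

$$M(y)=\{x\in C\mid g(x,y)\in D\}$$

at $(\bar y,\bar x)\in\operatorname{Gph}M$. For a cone $\Sigma\ni0$, consider the qualification condition

$$[\partial\langle u^*,g\rangle(\bar x,\bar y)]_x\cap-\Sigma=\emptyset\qquad\forall u^*\in N_D(g(\bar x,\bar y))\setminus\{0\}, \tag{4.1}$$

where $[\cdot]_x$ is the projection onto the $x$-component. With $\Sigma=\operatorname{bd}N_C(\bar x)$, this is the condition of [9, Corollary 3.4].

**Corollary 4.1.** *Let $\mathcal H^{m-c+1}(D)=0$ for an integer $c$ with $1\le c\le\min\{k,m\}$.*

(i) *Let $D$ and the components of $g$ be semismooth, and let $C$ be regular, at the reference points. Then* (4.1) *with $\Sigma=\operatorname{sk}_{k-c}N_C(\bar x)$ implies that $M$ is calm at $(\bar y,\bar x)$.*

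(ii) *If $c\ge2$ and $N_C(\bar x)$ lies in a closed half-space, then* (4.1) *holds with $\Sigma=\operatorname{bd}N_C(\bar x)$ if and only if it holds with $\Sigma=N_C(\bar x)$.*

*Proof.* Put $\tilde S(y,u)=\{x\mid g(x,y)+u\in D\}$, with reference parameter $(\bar y,0)$. By Lemma 2.3, its graph is locally bi-Lipschitz equivalent to $D\times\mathbb R^{k+p}$. This product has zero measure in dimension $(m-c+1)+k+p$. As there are $p+m$ parameters, (H$_{k-c}$) holds.

By (2.1), condition (4.1) is exactly the test on $\Sigma$ for $\tilde S$. Under the assumptions of (i), the graph is semismooth. Now apply Theorem 3.4 and set $u=0$ to obtain (i), and apply Theorem 3.8(ii) to obtain (ii). $\square$

For instance, let $C\subseteq\mathbb R^k$ be regular and $D\subseteq\mathbb R^k$ be semismooth at $\bar x\in C\cap D$, with $\mathcal H^{d+1}(D)=0$ for some $d<k$. Then

$$N_D(\bar x)\cap-\operatorname{sk}_dN_C(\bar x)=\{0\}$$

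implies calmness of $y\mapsto C\cap(D-y)$ at $(0,\bar x)$. By [9, Corollary 4.2], it therefore implies $N_{C\cap D}(\bar x)\subseteq N_C(\bar x)+N_D(\bar x)$.

### 4.2. First-order growth and local uniqueness of solutions

Consider the problem

$$\min\{f(x)\mid x\in A\cap C\}, \tag{P}$$

where $f$ is locally Lipschitz and $A,C\subseteq\mathbb R^k$ are closed.

**Theorem 4.2.** *Let $\bar x$ be a local solution of* (P). *Suppose that $f$ and $A$ are semismooth and $C$ is regular at $\bar x$, and that $\mathcal H^{d+1}(A)=0$ for some $d\ge1$. If*

$$N_A(\bar x)\cap-\operatorname{sk}_dN_C(\bar x)=\{0\},\qquad\partial(f+\delta_A)(\bar x)\cap-\operatorname{sk}_{d-1}N_C(\bar x)=\emptyset, \tag{4.2}$$

*then there is $\gamma>0$ such that $f(x)\ge f(\bar x)+\gamma\|x-\bar x\|$ for all $x\in A\cap C$ near $\bar x$.*

*Proof.* Normalize $f(\bar x)=0$. If the assertion fails, there are feasible points $x_n\to\bar x$ with $f(x_n)<n^{-2}\|x_n-\bar x\|$. Let $\tilde x_n$ minimize $f(x)+n^{-1}\|x-x_n\|$ over the feasible points of a fixed closed ball around $\bar x$ on which $\bar x$ is optimal. Then $\|\tilde x_n-x_n\|<n^{-1}\|x_n-\bar x\|$. Hence $\bar x\ne\tilde x_n\to\bar x$ and $f(\tilde x_n)=o(\|\tilde x_n-\bar x\|)$. We may assume that $(\tilde x_n-\bar x)/\|\tilde x_n-\bar x\|\to h\in T_C(\bar x)$.

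By Lemma 2.3, the set $G=\{(f(x),x)\mid x\in A\}$ is semismooth at $(0,\bar x)$, and $\mathcal H^{d+1}(G)=0$. Apply (F2) to the function $y+n^{-1}\|x-x_n\|$ on $G\cap(\mathbb R\times C)$, normalize, and pass to the limit. We obtain a unit vector

$$(y^*,x^*)\in N_G((0,\bar x);(0,h)),\qquad y^*\le0,\quad-x^*\in N_C(\bar x).$$

By semismoothness, $-x^*$ belongs to the face $E=N_C(\bar x)\cap h^\perp$.

Proposition 3.2(ii), with $s=d$ and $Q=\mathbb R_-\times(-E)$, gives a nonzero normal to $G$ in $\operatorname{sk}_dQ$. After scaling, it is either $(0,-c)$ with $c\in\operatorname{sk}_dE$, or $(-1,-c)$ with $c\in\operatorname{sk}_{d-1}E$. By (2.1), we have $-c\in N_A(\bar x)$ in the first case and $-c\in\partial(f+\delta_A)(\bar x)$ in the second. Both contradict (4.2). $\square$

For $A=\mathbb R^k$, $d=k$, and $N_C(\bar x)\ne\mathbb R^k$, condition (4.2) is the boundary condition of [9, Proposition 4.9]. For $C=\mathbb R^k_+$, it says that every multiplier for the sign constraints has at least $d$ nonzero entries, and that every nontrivial abnormal multiplier has at least $d+1$. Theorem 4.2 thus carries the uniqueness test by dual nondegeneracy in linear programming over to semismooth, possibly nonconvex, data.

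### 4.3. Equilibrium mappings

Let $f:\mathbb R^k\times\mathbb R^p\to\mathbb R^k$ be continuously differentiable, and let $Q:\mathbb R^k\rightrightarrows\mathbb R^k$ be maximal monotone. Consider

$$\Theta(y)=\{x\in C\mid0\in f(x,y)+Q(x)\}.$$

This is a constraint system with $g(x,y)=(x,-f(x,y))$ and $D=\operatorname{Gph}Q$. By Minty's parametrization [17, Theorem 12.15], $\mathcal H^{k+1}(D)=0$. So Corollary 4.1 applies with $m=2k$ and $c=k$, and $\tilde S$ satisfies (H$_0$).

In this situation, (4.1) fails for every cone $\Sigma\ni0$ that contains a vector $\xi\ne0$. Indeed, apply Proposition 3.1 to $\operatorname{Gph}\tilde S$, with $v=0$ and $V=\mathbb R^{p+2k}\times\mathbb R\xi$. It gives a unit normal whose $x$-component is a nonpositive multiple of $\xi$.

For $k\ge2$, the boundary of $N_C(\bar x)$ contains a nonzero vector unless $N_C(\bar x)$ is $\{0\}$ or $\mathbb R^k$. Apart from these two cases, the boundary condition (4.18) of [9] therefore cannot hold for such equilibria.

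The skeleton test avoids this obstruction when $N_C(\bar x)$ is pointed. Suppose that $C$ is regular with a pointed normal cone at $\bar x$, and that $\operatorname{Gph}Q$ is semismooth at $(\bar x,-f(\bar x,\bar y))$. Then $\operatorname{sk}_0N_C(\bar x)=\{0\}$, and Corollary 4.1(i) shows that $\Theta$ is calm at $(\bar y,\bar x)$ provided that

$$(w,z)\in N_{\operatorname{Gph}Q}(\bar x,-f(\bar x,\bar y)),\quad w=\nabla_xf(\bar x,\bar y)^Tz\quad\Longrightarrow\quad(w,z)=0.$$

This is the usual coderivative condition for the generalized equation alone, and it does not involve $C$.
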